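# Asymptotic Risk of Tikhonov Regularized Instrumental Variable Estimators with a Noisy First Stage

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive the exact asymptotic Mean Integrated Square Error (MISE) of the Sobolev penalized kernel estimator of a nonparametric instrumental regression, without requiring the sampling error of the estimated operator to be negligible. That error adds a many-instrument bias and further variance terms to the formula of Gagliardini and Scaillet (2012). We assume a nonrandom weight, a Sobolev embedding, bounds on densities and conditional moments, and limited smoothing of the regressors. The new formula then holds whatever the spectrum of the operator, once the effective number of instruments dominates the squared degrees of freedom by a squared logarithmic factor. No source or eigenfunction condition is used, and regularization parameters far below $T^{-1/2}$ are allowed, where $T$ is the sample size. Estimated weights are covered when they converge fast enough. We also recover the earlier formula on a larger range of tuning parameters and without its eigenfunction conditions. In a trigonometric example the MISE is an explicit series, from which the earlier formula can differ by a power of $T$ in either direction.

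**Keywords and phrases:** Instrumental Variable, Tikhonov Regularization, Mean Integrated Square Error, Many Instruments, Operator Concentration.

**JEL classification:** C13, C14, C26.

## 1 Introduction

Nonparametric instrumental variable (IV) regression is an inverse problem whose operator must itself be estimated. Newey and Powell (2003), Hall and Horowitz (HH, 2005), Blundell, Chen and Kristensen (BCK, 2007) and Darolles, Fan, Florens and Renault (2011) give consistent regularized estimators. Rates of convergence are now known in many settings; see Chen and Reiss (2011), Chen and Christensen (2018), Meunier, Li, Christensen and Gretton (2024), Shen et al. (2025) and Baquet and Van Bever (2026). Less is known about the risk itself. Florens and Sokullu (2024) study the weighting that minimizes the Mean Integrated Square Error (MISE) in linear inverse problems. Han, Lane and Sokullu (2026) obtain rates and compute exact risks under weak identification, with a known operator in their main analysis.

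The closest result to ours is Proposition 3 of Gagliardini and Scaillet (GS, 2012). It gives an asymptotic equivalent of the MISE of a Tikhonov Regularized (TiR) estimator with a Sobolev penalty, an estimated operator and exogenous regressors. To our knowledge it is still the most precise statement about this risk. The equivalent is the one that a known operator would produce. GS obtain it by making the first-stage error negligible, which in their proof requires the regularization parameter $\lambda$ to be much larger than $T^{-1/2}$. They also impose a source condition and conditions on the singular functions. One of the latter cannot hold together with their other assumptions (see Appendix 1).

This paper computes the MISE when the first-stage error matters. A kernel first stage behaves like a set of $N$ instruments, where $N$ is the inverse volume of the smoothing window. Its noise pulls the estimator toward a least squares regression and changes its variance. We include both effects in a deterministic expression $M$.

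Our main result is Proposition 3. It assumes a nonrandom weight, a Sobolev embedding, upper and lower bounds on densities and conditional moments, and limited smoothing of the regressors. It states that

$$
\mathrm{MISE}=M\left(1+O\left(\mathcal D\log T/\sqrt N\right)\right)
$$

whenever the error term vanishes, where $\mathcal D$ is the number of degrees of freedom of the estimator. Nothing is assumed about the spectrum of the operator. With a single regressor, which is endogenous, a penalty of order $l$ and a suitable bandwidth, this covers $\lambda=T^{-\gamma}$ for every $0<\gamma<l$. GS need $\gamma<1/2$.

We have three further results. We bound the effect of an estimated weight. We give conditions under which $M$ reduces to the GS formula; they contain the GS range of tuning parameters and involve no singular functions. Finally, we evaluate $M$ in the trigonometric example of GS, and show that their formula can fail by a power of $T$ outside their range.

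The two first-stage effects are classical for a finite-dimensional parameter. They go back to Nagar (1959) and Bekker (1994); see also Donald and Newey (2001) and Carrasco (2012). In nonparametric models, van der Laan, Kallus and Bibaut (2025) remove many-instrument bias by a jackknife when instruments are discrete, and Babii and Florens (2020) find chi-square type limits when identification fails. Our proof measures the error of an empirical operator relative to its regularized mean. This device comes from the analysis of ridge regression (Caponnetto and De Vito, 2007; Hsu, Kakade and Zhang, 2014), and Chen and Christensen (2018) use matrix concentration for sieve IV estimators. The additional observation here is that first-stage noise both stabilizes the inverse and bounds the variance from below. Together these two facts replace spectral assumptions.

Section 2 defines the estimator. Section 3 gives its expansion and treats estimated weights. Section 4 derives the MISE and compares it with the GS formula. Section 5 contains the example. All proofs are in the Appendices. References to GS follow the numbering of their August 2011 version.

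## 2 The model and the Tikhonov Regularized (TiR) estimator

We observe i.i.d. vectors $O_t=(Y_t,X_{2t},Z_t)$, $t=1,\dots,T$, with $Z_t=(Z_{1t},X_{1t})$. The endogenous regressor $X_2$ takes values in $\mathcal X=[0,1]^d$. The excluded instrument $Z_1$ has dimension $d_Z\ge1$, and the exogenous regressor $X_1$ has dimension $d_1\ge0$. As in GS, we fix a value $x_1$ and estimate the section $\varphi_0$ of the structural function at that value:

$$
E[U\mid Z_1,\ X_1=x_1]=0,\qquad U:=Y-\varphi_0(X_2).\tag{1}
$$

The function $\varphi_0$ belongs to the Sobolev space $H=H^l(\mathcal X)$, for an integer $l\ge1$. The restriction is used for $Z_1$ in $\mathcal Z=[0,1]^{d_Z}$. Let $\mathcal U$ be a fixed compact neighbourhood of $\mathcal Z\times\{x_1\}$.

We write $\|\cdot\|$ for the Lebesgue $L^2$ norm of a function and for the norm of an operator, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. The letters $c,C$ denote positive constants. The relation $a\lesssim b$ means $a\le Cb$ for large $T$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

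Let $J:H\to L^2(\mathcal X)$ be the embedding. Its singular value decomposition gives an orthonormal basis $(e_j)$ of $L^2(\mathcal X)$ such that $\|\varphi\|_H^2=\sum_j\chi_j\varphi_j^2$. Here $\varphi_j=\int\varphi e_j$, and the nondecreasing sequence $\chi_j$ satisfies $\chi_j\asymp j^{2l/d}$ (Edmunds and Evans, 1987, Chapter V).

**Assumption 1:** *On $\mathcal U$, we have $c\le f_Z\le C$, $f_{X_2|Z}\le C$ and $E[|Y|^{2+c}\mid Z]\le C$.*

Let $K$ be a bounded kernel supported in $[-1,1]$ with $\int K=1$. In any dimension, $K_h$ is the product kernel with bandwidth $h$ and unit integral. Put

$$
\kappa_t(z)=K_h(Z_{1t}-z)K_{h_1}(X_{1t}-x_1),\qquad \varphi^\flat(x)=\int_{\mathcal X}K_{h_2}(x-u)\varphi(u)\,du,
$$

for $z\in\mathcal Z$ and $x\in\mathcal X$. Terms in $h_1$ are omitted when $d_1=0$. When $2l>d$ we also allow $h_2=0$, meaning $\varphi^\flat=\varphi$; the numerical implementation in GS does not smooth $X_2$ either. The first stage is

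$$
\hat A\varphi=\frac1T\sum_t\varphi^\flat(X_{2t})\kappa_t,\qquad \hat r=\frac1T\sum_tY_t\kappa_t.\tag{2}
$$

Let $w$ be a continuous positive function on $\mathcal Z$, and let $\mathcal G$ be the $L^2$ space with scalar product $\langle\psi,\psi'\rangle_w=\int_{\mathcal Z}\psi\psi'w$. Adjoints refer to $H$ and $\mathcal G$.

**Definition 1:** *The TiR estimator minimizes $Q_T(\varphi)+\lambda\|\varphi\|_H^2$ over $H$, where $Q_T(\varphi)=\|\hat r-\hat A\varphi\|_w^2$. That is,*

$$
\hat\varphi=\hat G^{-1}\hat A^*\hat r,\qquad \hat G=\lambda+\hat A^*\hat A.\tag{3}
$$

*Its MISE is $E\|\hat\varphi-\varphi_0\|^2$. We denote by $\tilde\varphi$ the estimator obtained when $w$ is replaced by a random weight $\hat w\ge0$.*

A constant $w$ gives the density weighting of HH. A GS weighting function $\Omega$ corresponds to $w=\Omega/(f_Zf_1)$, where $f_Z$ is evaluated at $(z,x_1)$ and $f_1=\int_{\mathcal Z}f_Z(z,x_1)dz$. The estimator of GS is $\tilde\varphi$ with $h_2=h$ and the plug-in version of this weight.

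The local sample size, the effective number of instruments and their ratio are

$$
n=Th_1^{d_1},\qquad N=h^{-d_Z},\qquad \tau=N/n.
$$

**Assumption 2:** *The deterministic sequences $\lambda,h,h_1,h_2$ tend to zero, with $\lambda\ge T^{-C}$ and $\tau\log T\lesssim1$.*

Let $\bar A=E\hat A$ and $\bar r=E\hat r$. The population operator is $A\varphi(z)=\int\varphi(x)f_{X_2,Z}(x,z,x_1)dx$. Both $A$ and $\bar A$ extend to integral operators on $L^2(\mathcal X)$ with uniformly bounded kernels. We denote by $\beta_A$ the Hilbert–Schmidt norm of the difference of these extensions. The smoothing bias of the moment function is $\zeta=\bar r-\bar A\varphi_0$. It vanishes when $d_1=h_2=0$.

## 3 Asymptotic expansion with first-stage noise

GS expand the estimator around the minimizer of the limit criterion. We use the expected criterion instead:

$$
EQ_T(\varphi)=\Big(1-\frac1T\Big)\|\bar r-\bar A\varphi\|_w^2+\frac1T E\Big[\|\kappa_t\|_w^2\big(Y_t-\varphi^\flat(X_{2t})\big)^2\Big].\tag{4}
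$$

The second term is a least squares criterion with a weight of order $\tau$. Thus (4) is a functional analogue of a $k$-class criterion. The minimizer of $EQ_T(\varphi)+\lambda\|\varphi\|_H^2$ is

$$
\bar\varphi=G^{-1}E[\hat A^*\hat r],\qquad G=E\hat G=\lambda+\bar A^*\bar A+\Sigma,\qquad \Sigma=E\big[(\hat A-\bar A)^*(\hat A-\bar A)\big].
$$

Four deterministic quantities govern the expansion:

$$
\begin{gathered}
\mu=\sup_{\varphi\ne0}\frac{\|\varphi\|^2}{\langle\varphi,G\varphi\rangle_H},\qquad p=\sup_{\varphi\ne0}\frac{\|\varphi^\flat\|_\infty^2}{\langle\varphi,G\varphi\rangle_H},\\
\mathcal D=1+\operatorname{tr}(1-\lambda G^{-1}),\qquad \delta=\frac{p+\mu\mathcal D}{n}.
\end{gathered}\tag{5}
$$

The number $\mu$ plays the role of the squared sieve measure of ill-posedness in BCK, and $p$ is its counterpart in the sup norm. We call $\mathcal D$ the degrees of freedom.

Let $k_t\in H$ represent the functional $\varphi\mapsto\varphi^\flat(X_{2t})$. Put $\rho_t=Y_t-\bar\varphi^\flat(X_{2t})$, $\bar\rho=\bar r-\bar A\bar\varphi$ and $q=\|\bar\rho\|_w^2$. Then $\hat\varphi-\bar\varphi=\hat G^{-1}\xi$, where the score

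$$
\xi=\frac1{T^2}\sum_{s,t}\langle\kappa_s,\kappa_t\rangle_w\,\rho_tk_s-\lambda\bar\varphi
$$

has mean zero. Its Hoeffding decomposition is

$$
\xi=\frac1T\sum_t(\Psi_t-E\Psi_t)+\frac1{T^2}\sum_{s<t}\Gamma_{st}^c,\tag{6}
$$

where

$$
\begin{aligned}
\Psi_t&=\Big(1-\frac1T\Big)\big(\rho_t\bar A^*\kappa_t+\langle\kappa_t,\bar\rho\rangle_wk_t\big)+\frac1T\|\kappa_t\|_w^2\rho_tk_t,\\
\Gamma_{st}&=\langle\kappa_s,\kappa_t\rangle_w(\rho_tk_s+\rho_sk_t),\\
\Gamma_{st}^c&=\Gamma_{st}-E[\Gamma_{st}|O_s]-E[\Gamma_{st}|O_t]+E\Gamma_{st}.
\end{aligned}
$$

The terms of (6) are uncorrelated. Hence the MISE of the linearization $\bar\varphi+G^{-1}\xi$ is

$$
\begin{gathered}
M=\|\bar\varphi-\varphi_0\|^2+V_1+V_2,\\
V_1=\frac1TE\|G^{-1}(\Psi_1-E\Psi_1)\|^2,\qquad V_2=\frac{T-1}{2T^3}E\|G^{-1}\Gamma_{12}^c\|^2.
\end{gathered}\tag{7}
$$

**Proposition 1:** *Let Assumptions 1 and 2 hold. Suppose that $\mu(\tau+\|\zeta\|_w^2)\lesssim1$ and $\delta\log^2T\to0$. Then $V_1+V_2\lesssim\delta$ and*

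$$
E\|\hat\varphi-\bar\varphi-G^{-1}\xi\|^2\lesssim\delta^2\log^2T,\qquad \big|\sqrt{\mathrm{MISE}}-\sqrt M\big|\lesssim\delta\log T.\tag{8}
$$

Proof: See Appendix 3.

The mean square of the remainder is thus the square of the variance bound, up to logarithms. The estimated operator need not be accurate relative to $\lambda$. In particular, $\tau/\lambda$ may diverge.

**Proposition 2:** *Let the conditions of Proposition 1 hold. Suppose that $\sup_{z\in\mathcal Z}E|\hat w(z)-w(z)|^k\lesssim\eta^k$ for every $k$, where $T^{-C}\le\eta\le T^{-c}$. Then, for every $\epsilon>0$,*

$$
E\|\tilde\varphi-\hat\varphi\|^2\lesssim T^\epsilon\eta^2(\mu q+\mu\tau+\delta)\lesssim T^\epsilon\eta^2.
$$

Proof: See Appendix 3.

The weight may be computed from the same sample. Each asymptotic equivalent of the MISE below carries over to $\tilde\varphi$ whenever this bound is negligible against it.

## 4 Mean Integrated Square Error

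To turn (8) into an asymptotic equivalence we need a lower bound on $M$. The next assumption provides one. It is not made by GS, and we use it only in Proposition 3.

**Assumption 3:** *We have $2l>d$, and $\operatorname{Var}(Y\mid X_2,Z)\ge c$ when $Z\in\mathcal U$. Moreover, $\int_{\mathcal Z}f_{X_2|Z}(x|z,x_1')dz\ge c$ for all $x\in\mathcal X$ and all $x_1'$ near $x_1$.*

**Proposition 3:** *Let Assumptions 1–3 hold, with $\|\zeta\|_w^2\lesssim\lambda+\tau$ and $\mathcal Dh_2^d\to0$.*

(i) *If $\mathcal D\log T=o(\sqrt N)$, then*

$$
\mathrm{MISE}=M\Big(1+O\Big(\frac{\mathcal D\log T}{\sqrt N}\Big)\Big).\tag{9}
$$

(ii) *Whatever the operator,*

$$
\mathcal D\lesssim\lambda^{-d/(2l+d)}+(\tau/\lambda)^{d/(2l)}.\tag{10}
$$

(iii) *Suppose that $h_2=0$, that the link condition $\|A\varphi\|_w^2\asymp\sum_j\chi_j^{-a/l}\varphi_j^2$ holds on $H$ for some $a>0$, and that $\beta_A^2=o(\lambda^{a/(a+l)})$. If $\mathcal D\log^2T=o(N)$, then $\mathrm{MISE}=M\big(1+O(\sqrt{\mathcal D/N}\,\log T)\big)$.*

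Proof: See Appendix 3.

Part (i) uses no smoothness of the densities, no source condition and no information on the singular system. It does not even use identification.

To see its range, let $d_1=h_2=0$, so that the two smoothing conditions hold trivially. Take $\lambda\asymp T^{-\gamma}$ and $N\asymp T^\varkappa$ with $0<\varkappa<1$. By (10), Equation (9) holds if

$$
0<\gamma<\min\Big\{\varkappa\Big(\frac12+\frac ld\Big),\ 1-\varkappa+\varkappa\frac ld\Big\}.
$$

Every $\gamma<l/d$ is reached with $\varkappa$ close to one. For $l>d$, this includes values of $\lambda$ below $1/T$.

The components of $M$ have the following interpretation.

(i) The bias $\bar\varphi-\varphi_0$ contains the regularization and smoothing biases of GS. It also contains the pull toward least squares in (4), which is the functional counterpart of Nagar's bias.

(ii) The term $\rho_t\bar A^*\kappa_t$ in $\Psi_t$ produces the usual variance, now damped by $\Sigma$ as well as by $\lambda$. The other terms of $\Psi_t$ reflect estimation of the operator.

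(iii) The variance $V_2$ is the counterpart of Bekker's many-instrument term. Under the conditions of Proposition 3 it is at least of order $N\mu^2/n^2$, while $\delta\asymp\mu\mathcal D/n$. The unknown ill-posedness $\mu$ therefore cancels from the ratio $\delta/\sqrt{V_2}$. This explains why (9) needs no spectral condition.

We now ask when $M$ reduces to the GS formula.

**Assumption 4:** *The operator $A$ is injective on $H$. The functions $f_Z$ and $\sigma^2=E[U^2|Z=\cdot\,]$ are continuous and positive on $\mathcal U$. The derivatives of $f_{X_2,Z}(x,z,x_1)$ in $z$ up to an order $m\ge1$ are bounded uniformly over $x\in\mathcal X$ and $(z,x_1)\in\mathcal U$.*

Put $G_0=\lambda+A^*A$, $\varphi^\circ=G_0^{-1}A^*(A\varphi_0+\zeta)$ and $\omega^2=(\int K^2)^{d_1}$. Define

$$
M^\circ=b^2+V^\circ,\qquad b=\|\varphi^\circ-\varphi_0\|,\qquad V^\circ=\frac{\omega^2}n\operatorname{tr}\big(JG_0^{-1}A^*(\sigma^2wf_Z)AG_0^{-1}J^*\big),\tag{11}
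$$

where $\sigma^2wf_Z$ is evaluated at $x_1$ and acts by multiplication. Let $(\nu_j,\phi_j)$ be the eigenvalues and $H$-orthonormal eigenfunctions of $A^*A$. For the GS choice $\Omega=1/\sigma^2$,

$$
V^\circ=\frac{\omega^2}{nf_1}\sum_j\frac{\nu_j}{(\lambda+\nu_j)^2}\|\phi_j\|^2.\tag{12}
$$

So $M^\circ$ is the expression in their Proposition 3, with two differences. We leave $\zeta$ unexpanded, whereas they keep its leading Taylor term. Also, the density of the exogenous regressor belongs in the denominator of (12); it is printed in the numerator in GS.

**Proposition 4:** *Let Assumptions 1, 2 and 4 hold. Put $\beta=h^m+\beta_A+\|\zeta\|_w$ and $q_0=\beta^2+\|A(\varphi^\circ-\varphi_0)\|_w^2$.*

(i) *We have $\mathrm{MISE}=M^\circ(1+o(1))$ if*

$$
\begin{gathered}
\mu(\tau+\beta^2)+\delta\log^2T\to0,\\
R:=\delta^2\log^2T+\mu^2\tau^2+\mu q_0(\delta+\mu\beta^2)=o(M^\circ).
\end{gathered}\tag{13}
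$$

(ii) *Condition (13) holds if $h_2=h$, $\lambda\le T^{-c}$, $\beta\lesssim\bar\beta:=h^m+h_1^m$, and*

$$
\frac1{nh^{\max(d,d_Z)}}+\bar\beta^2=o(\lambda^2),\qquad \frac1{nh^{d+d_Z}}+\bar\beta^2=o(\lambda b).\tag{14}
$$

*In that case $\tilde\varphi$ also has MISE $M^\circ(1+o(1))$, provided $\hat w$ satisfies the moment condition of Proposition 2 with $\eta=(\sqrt\tau+\bar\beta)\log^2T$.*

Proof: See Appendix 3.

Part (ii) covers the estimator and the tuning parameters of GS, without their source condition and their Assumption B.8, and for a general weight (see Appendix 1).

Part (i) goes further. For instance, let $d_1=h_2=0$ and $2l>d$, and let $K$ have order $m$. Suppose that the $\nu_j$ decay geometrically and that $\varphi_0$ is in the range of $(A^*A)^\varsigma$, with $0<\varsigma\le1/2$. The usual choice $\lambda=T^{-1/(1+2\varsigma)}$ violates (14). Take $h=T^{-1/(2m)}$ and suppose that $d_Z/m<2\varsigma/(1+2\varsigma)$. Then $p+\mu\lesssim1/\lambda$, $\mathcal D\lesssim\log T$ and $q_0\lesssim1/T$, so that $R\lesssim T^{d_Z/m}\lambda^{4\varsigma}$. Under the spectral assumptions of Proposition 4 in GS, $V^\circ$ has order $\lambda^{2\varsigma}$ up to logarithms, and (13) holds.

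## 5 An example with trigonometric eigenfunctions

We take the spectrum of Section 6.2 in GS. Let $d_1=h_2=0$ and $d=d_Z=l=1$, and let $K$ be symmetric. We index the basis from zero, so that $e_0=1$, $e_j(x)=\sqrt2\cos(\pi jx)$ and $\chi_j=1+\pi^2j^2$.

The instrument is uniform on $[-1/2,3/2]$. The expected number of observations in $\mathcal Z$ is then $T_0=T/2$. We take $w=4$, which corresponds to $\Omega=1$. The law of $(Y,X_2)$ given $Z_1=z$ is even and 2-periodic in $z$, the variance $E[U^2|Z_1]=\sigma^2>0$ is constant, and

$$
f_{X_2|Z}(x|z)=\sum_{j\ge0}\alpha_je_j(x)e_j(z),\qquad \alpha_0=1,\qquad \alpha_j^2\asymp j^{-2a},\quad a>1/2.
$$

Let $u_j=E[Ue_j(X_2)]$ be the coefficients of the confounding function $E[U|X_2]$.

Such models exist, for example when $2\sum_{j\ge1}|\alpha_j|<1$. Take $U=\psi(X_2)-E[\psi(X_2)|Z_1]$ with $\psi\in L^{2+c}$, and add Gaussian noise that makes the conditional variance constant. This gives $u_j=(1-\alpha_j^2)\psi_j$.

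Put

$$
\tau_K=\frac{\int K^2}{T_0h},\qquad c_K=\frac{\int(K*K)^2}{\int K^2},\qquad g_j=\lambda\chi_j+\alpha_j^2+\tau_K,\qquad V^\star=\frac{\sigma^2}{T_0}\sum_{j\ge0}\frac{\alpha_j^2+c_K\tau_K}{g_j^2}.
$$

**Proposition 5:** *In this model, let Assumptions 1 and 2 hold, with $h^{2a+2}=o(\lambda)$ and $V^\star\log^2T\to0$. Then*

$$
\mathrm{MISE}=(1+o(1))\sum_{j\ge0}\frac{(\tau_Ku_j-\lambda\chi_j\varphi_{0j})^2+\sigma^2(\alpha_j^2+c_K\tau_K)/T_0}{(\lambda\chi_j+\alpha_j^2+\tau_K)^2}.\tag{15}
$$

Proof: See Appendix 4.

The condition on $V^\star$ asks only that the variance in (15) vanish faster than $1/\log^2T$. The GS formula $M^\circ$ is the series (15) with $\tau_K=0$. Three consequences show how the two differ; they are verified in Appendix 4.

(i) *The GS formula can diverge while the estimator is consistent.* For $\lambda=T^{-3/2}$ and $h=T^{-3/4}$, the MISE tends to zero, while $M^\circ$ grows like a power of $T$.

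For the next two statements, let $\varphi_{0j}^2\asymp j^{-1-2r_1}$ with $1<r_1<2$, and $u_j^2\asymp j^{-1-2r_2}$ with $0<r_2<2a$. Put $j_0=T^{1/(1+2a+2r_1)}$. The minimum of $M^\circ$ has order $j_0^{-2r_1}$, and this order is attained at $\lambda_0=j_0^{-2a-2}$.

(ii) *With rough confounding, the GS formula has a sharp limit of validity.* Let $r_2<r_1$, $\lambda=\lambda_0$, $hj_0\to0$ and $\tau\lesssim j_0^{-2a}$. Then $\mathrm{MISE}/M^\circ\to1$ if $\tau j_0^{2a+r_1-r_2}\to0$. If $\tau j_0^{2a+r_1-r_2}\to\infty$, the ratio diverges like the square of this quantity, which can be a power of $T$.

(iii) *With smooth confounding, the minimum of the GS formula is not the optimal MISE.* Let $r_2>r_1$. For a suitable pair $(\lambda,h)$,

$$
\mathrm{MISE}\lesssim T^{-2r_1/(1+2r_1+2ar_1/r_2)},
$$

which is smaller than $\min_\lambda M^\circ\asymp T^{-2r_1/(1+2r_1+2a)}$ by a power of $T$. If $r_2<a$, the same bound holds for the plug-in weight with known $\Omega=1$.

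In case (iii) the estimator uses the instrument at low frequencies and least squares at high frequencies, where confounding is weak. This does not contradict minimax lower bounds such as that of HH, which do not require smooth confounding.

## Appendix 1: Comparison of regularity conditions

Read the distributional conditions of GS on the neighbourhood $\mathcal U$, from which the kernel estimators draw their data. Their Assumptions 1, 5 and B.1–B.6 then give our Assumptions 1 and 4. With their kernel of order $m$, the usual bias bounds give $\beta\lesssim h^m+h_1^m$. Their Conditions (16), (18) and (20), together with their Lemma A.7 on the bias, give Assumption 2 and (14).

Their weight is $\hat w=\hat\Omega/(\hat f_Z\hat f_1)$, with $\hat f_Z$ trimmed from below at $1/\log T$. By Rosenthal's inequality, the pointwise $L^k$ error of $\hat f_Z$ is $O(\sqrt\tau+\bar\beta)$ for each $k$. Their Assumption B.7 (iii) says the same of $\hat\Omega$. Hence $\hat w$ satisfies the requirement in Proposition 4 (ii).

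Dropping their Assumption B.8 is necessary. Let $\psi_j$ be their orthonormal singular functions of the instrument. There are infinitely many, since the operator is injective. Assumption B.8 (iv) implies

$$
\sup_jE\big[|\nabla_{z}(\Omega\psi_j)(Z_1)|^2U^2\mid X_1=x_1\big]<\infty.
$$

Under their Assumptions 5, B.1 and B.6, the functions $\sigma^2$, $\Omega$ and $f_Z$ are bounded above and away from zero. So $(\Omega\psi_j)$ is bounded in $H^1(\mathcal Z)$. By Rellich's theorem, $(\psi_j)$ has a subsequence that converges in $L^2$, which contradicts orthonormality.

## Appendix 2: Preliminary bounds

We use three published results.

**(F1) Bernstein inequality.** Let $\Xi_t$ be independent centred Hilbert–Schmidt operators between separable Hilbert spaces, with $\|\Xi_t\|\le L$. Let $v>0$ bound the norms of $\sum E\Xi_t\Xi_t^*$ and $\sum E\Xi_t^*\Xi_t$, and put $e=\sum E\|\Xi_t\|_{HS}^2$. For $x\ge\sqrt v+L/3$,

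$$
P\Big(\Big\|\sum\Xi_t\Big\|>x\Big)\le4\Big(1+\frac{2e}v\Big)\exp\Big(-\frac{x^2/2}{v+Lx/3}\Big).
$$

For matrices this is Theorem 7.3.1 of Tropp (2015), after adding a rank-one term to one variance matrix so that its norm equals $v$. The general case follows by finite-rank compression; see also Minsker (2017).

We say that a bound holds *with high probability* (w.h.p.) if, for each $k$, it fails with probability $O(T^{-k})$, its constant being allowed to depend on $k$. If $e/v\le T^C$, (F1) gives $\|\sum\Xi_t\|\lesssim\sqrt{v\log T}+L\log T$ w.h.p.

**(F2) Decoupling** (de la Peña and Montgomery-Smith, 1995, Theorem 1). Let $f$ take values in a separable Banach space, and let $(O_t')$ be an independent copy of the sample. For a universal constant $C$ and all $x>0$,

$$
P\Big(\Big\|\sum_{s\ne t}f(O_s,O_t)\Big\|\ge x\Big)\le C\,P\Big(C\Big\|\sum_{s\ne t}f(O_s',O_t)\Big\|\ge x\Big).
$$

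**(F3) Interpolation** (Adams and Fournier, 2003, Theorems 5.2 and 5.8). On a cube, $\|\psi\|_{H^1}\lesssim\|\psi\|^{1-1/m}\|\psi\|_{H^m}^{1/m}$. If $\theta:=d/(2l)<1$, then $\|\varphi\|_\infty\lesssim\|\varphi\|^{1-\theta}\|\varphi\|_H^\theta$.

Put $\upsilon=T/n$. Let $I_t$ indicate that $Z_{1t}\in[-h,1+h]^{d_Z}$ and $|X_{1t}-x_1|_\infty\le h_1$. Functions on a cube are extended by zero in convolutions.

**Lemma A.1:** *Under Assumptions 1 and 2:*

(i) *$P(I_t=1)\lesssim1/\upsilon$, $\|\kappa_t\|_w^2\lesssim N\upsilon^2I_t$, and $E\langle\kappa_t,\psi\rangle_w^2\lesssim\upsilon\|\psi\|_w^2$ for $\psi\in\mathcal G$.*

(ii) *$E[\varphi^\flat(X_{2t})^2|Z_t]\lesssim\|\varphi^\flat\|^2\lesssim\|\varphi\|^2$ on $\{I_t=1\}$.*

(iii) *$\|\bar A\varphi\|_w\lesssim\|\varphi^\flat\|$ and $\langle\varphi,\Sigma\varphi\rangle_H\lesssim\tau\|\varphi\|^2$. In particular, $\|G\|\lesssim1$ and $1\lesssim\mu\le1/\lambda$.*

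*Proof.* The first two bounds in (i) follow by a change of variables. For the third, write $\langle\kappa_t,\psi\rangle_w=K_{h_1}(X_{1t}-x_1)\,(K_h*(w\psi))(Z_{1t})$, and use $f_Z\le C$ and Young's inequality. Part (ii) follows from $f_{X_2|Z}\le C$ and Young's inequality. For (iii), combine (i) and (ii) with $E|\kappa_t(z)|\lesssim1$ and

$$
\langle\varphi,\Sigma\varphi\rangle_H=\frac1T\Big(E\big[\|\kappa_t\|_w^2\varphi^\flat(X_{2t})^2\big]-\|\bar A\varphi\|_w^2\Big).\tag{16}
$$

The lower bound on $\mu$ is obtained with $\varphi=1$. ∎

**Lemma A.2:** *If $\psi$ belongs to $H^m$ of a unit cube, then $\|K_h*\psi-\psi\|^2\lesssim h\|\psi\|^{2-1/m}\|\psi\|_{H^m}^{1/m}$, where the norm on the left is over the whole space.*

*Proof.* In dimension one, consider $\|\psi(\cdot+u)-\psi\|^2$. Points for which both arguments lie in $[0,1]$ contribute at most

$$
\min(2\|\psi\|,|u|\|\psi'\|)^2\le2|u|\|\psi\|\|\psi'\|.
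$$

The other points contribute at most $2|u|\|\psi\|_\infty^2\lesssim|u|\|\psi\|\|\psi\|_{H^1}$. In higher dimensions, shift one coordinate at a time and apply the Cauchy–Schwarz inequality in the others. Then integrate against $|K_h|$ and use (F3). ∎

From now on, $S=G^{-1/2}$ and $y_t=Sk_t$. By (5),

$$
\|JS\|^2=\mu,\qquad \|y_t\|_H^2\le p,\qquad \|\bar AS\|\le1,\qquad \|\bar AS\|_{HS}^2\le\mathcal D.
$$

**Lemma A.3:** *Under the conditions of Proposition 1, the operator $\Delta=S(\hat G-G)S$ satisfies $\|\Delta\|\lesssim\sqrt\delta\log T$ w.h.p.*

*Proof.* Let $\kappa\otimes y$ denote the operator $\varphi\mapsto\langle y,\varphi\rangle_H\kappa$. Write

$$
B=(\hat A-\bar A)S=\sum_tB_t,\qquad B_t=T^{-1}\big(\kappa_t\otimes y_t-E[\kappa_t\otimes y_t]\big).
$$

Then

$$
\Delta=S\bar A^*B+B^*\bar AS+\sum_t(B_t^*B_t-EB_t^*B_t)+\sum_{s\ne t}B_s^*B_t.\tag{17}
$$

By Lemma A.1, $\|B_t\|_{HS}^2\lesssim L^2:=\tau p/n$. By Assumption 2, $L^2\log T\lesssim p/n\le\delta$.

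*Linear terms.* For a nonrandom bounded operator $F$ defined on $\mathcal G$, put $[F]=E\|F\kappa_t\|^2/\upsilon$. Lemma A.1 (i) gives $[F]\lesssim\|F\|_{HS}^2$ and $[\mathrm{Id}]\lesssim N$. Centring decreases second moments. So, for unit vectors $\psi$ and $\varphi$,

$$
\begin{aligned}
TE\|B_t^*F^*\psi\|^2&\le T^{-1}p\,E\langle\kappa_t,F^*\psi\rangle_w^2\lesssim p\|F\|^2/n,\\
TE\|FB_t\varphi\|^2&\le T^{-1}E\big[\|F\kappa_t\|^2\langle y_t,\varphi\rangle_H^2\big]\lesssim\mu[F]/n.
\end{aligned}
$$

The second line uses Lemma A.1 (ii) for $S\varphi$. Also $TE\|FB_t\|_{HS}^2\le p[F]/n$, so the ratio $e/v$ in (F1) is $O(p/\mu)=O(T)$. Therefore, uniformly in $F$,

$$
\|FB\|^2\lesssim\frac{\log T}n\big(p\|F\|^2+\mu[F]\big)\quad\text{w.h.p.}\tag{18}
$$

With $F=S\bar A^*$, the first two terms of (17) are $O(\sqrt{\delta\log T})$ w.h.p.

Next take $F=\mathrm{Id}$ and use $\mu\tau\lesssim1$. Apply also (F1) to the $B_t$ viewed as vectors in the space of Hilbert–Schmidt operators, where $TE\|B_t\|_{HS}^2\lesssim\tau p$. We get

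$$
\|B\|^2\lesssim\log T,\qquad \|B\|_{HS}^2\lesssim\tau p\log T\quad\text{w.h.p.}\tag{19}
$$

*Diagonal terms.* Let $B_t'$ and $B'$ be computed from an independent copy of the sample. Consider the centred summands $B_t^*B_t-EB_t^*B_t$, or the centred summands $B_t'^*B_t$. Their Hilbert–Schmidt norms are $O(L^2)$. In both cases the two variance operators in (F1) have norm at most

$$
CL^2\,T\|EB_t^*B_t\|\lesssim L^2\mu\tau\lesssim L^2.
$$

With $v=CL^2$ we have $e/v\lesssim T$. So both sums are $O(L\sqrt{\log T}+L^2\log T)=O(\sqrt\delta)$ w.h.p.

*Off-diagonal term.* By (F2), it suffices to bound

$$
\sum_{s\ne t}B_s'^*B_t=B'^*B-\sum_tB_t'^*B_t.
$$

The last sum has just been treated. Condition on the copy and apply (18) with $F=B'^*$. By (19), w.h.p.,

$$
\|B'^*B\|^2\lesssim\frac{\log^2T}n(p+\mu\tau p)\lesssim\delta\log^2T.\qquad∎
$$

## Appendix 3: Proof of Propositions 1–4

### A.3.1 Asymptotic expansion (proof of Proposition 1)

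Let $\bar L(\varphi)=EQ_T(\varphi)+\lambda\|\varphi\|_H^2$. Since $\bar L$ is quadratic with minimizer $\bar\varphi$, Equation (4) gives

$$
\bar L(\bar\varphi)+\langle\varphi_0-\bar\varphi,G(\varphi_0-\bar\varphi)\rangle_H=\bar L(\varphi_0)\lesssim\|\zeta\|_w^2+\tau+\lambda\lesssim1/\mu.
$$

Hence $\mu q\lesssim1$, $\|\bar\varphi\|\lesssim1$ and $\|\bar\varphi\|_H^2\lesssim1/\lambda$. In particular, $E[\rho_t^2|Z_t]\lesssim1$ on $\{I_t=1\}$.

Write $\Psi_t=(1-1/T)\rho_t\bar A^*\kappa_t+\Psi_t'$. Lemma A.1 (i) gives $E\|\kappa_t\|_w^4\lesssim N^2\upsilon^3$, and $E\langle\kappa_s,\kappa_t\rangle_w^2\lesssim N\upsilon^2$ for $s\ne t$. Conditioning on the instruments and using $\|y_t\|_H^2\le p$, we get

$$
\frac1TE\|\rho_tS\bar A^*\kappa_t\|_H^2\lesssim\frac{\mathcal D}n,\qquad \frac1TE\|S\Psi_t'\|_H^2\lesssim\frac{(q+\tau^2)p}n,\qquad \frac1{T^2}E\|S\Gamma_{st}\|_H^2\lesssim\frac{\tau p}n.\tag{20}
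$$

By (6), $E\|S\xi\|_H^2\lesssim\delta/\mu$. Therefore $V_1+V_2\le\mu E\|S\xi\|_H^2\lesssim\delta$.

The remainder is

$$
\mathcal R=\hat\varphi-\bar\varphi-G^{-1}\xi=S\big((1+\Delta)^{-1}-1\big)S\xi.
$$

Let $\mathcal E$ be the event of Lemma A.3. On $\mathcal E$ we have $\|\Delta\|\le1/2$ for large $T$, so $\|\mathcal R\|\le2\sqrt\mu\,\|\Delta\|\,\|S\xi\|_H$. This gives

$$
E[\|\mathcal R\|^21_{\mathcal E}]\lesssim\delta^2\log^2T.
$$

For the complement, put $\bar Y=1+\sum_tI_t|Y_t|$. We have $\|k_t\|_H^2\le\|G\|p\lesssim T$ and $\|\kappa_t\|_\infty\lesssim T$. Thus, on every event,

$$
\|\mathcal R\|\le2\|\xi\|_H/\lambda\le T^C\bar Y.
$$

The moment of order $2+c$ of $\bar Y$ is at most a power of $T$. Choose $\mathcal E$ with $P(\mathcal E^c)=O(T^{-k})$ for a large enough $k$. By Hölder's inequality, $E[\|\mathcal R\|^21_{\mathcal E^c}]\lesssim T^{-2}\lesssim\delta^2$. This proves the first bound in (8). The second follows by the triangle inequality. ∎

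We record a consequence of (20). Put

$$
V_0=T^{-1}E\big[\rho_t^2\|G^{-1}\bar A^*\kappa_t\|^2\big].
$$

The mean of $\rho_tG^{-1}\bar A^*\kappa_t$ is $G^{-1}\bar A^*\bar\rho$, whose squared $L^2$ norm is at most $\mu q$. Since $1/T\lesssim\delta$,

$$
\big|\sqrt{V_1}-(1-1/T)\sqrt{V_0}\big|^2\lesssim\mu(q+\tau^2)\delta,\qquad V_2\lesssim\mu\tau\delta.\tag{21}
$$

### A.3.2 Estimated weight (proof of Proposition 2)

We may take $\epsilon$ so small that $\eta'=T^{\epsilon/2}\eta\le1/2$. Let $\pi=\hat w/w-1$ and $\pi'=\pi1\{|\pi|\le\eta'\}$. Let $\varphi'$ be the estimator with weight $w(1+\pi')$. The first-order conditions give

$$
\begin{aligned}
\hat G(\varphi'-\hat\varphi)&=\hat A^*\pi'(\hat r-\hat A\varphi'),\\
\big(\lambda+\hat A^*(1+\pi)\hat A\big)(\tilde\varphi-\varphi')&=\hat A^*(\pi-\pi')(\hat r-\hat A\varphi').
\end{aligned}\tag{22}
$$

Since $\|\hat A\hat G^{-1}\hat A^*\|\le1$, the first identity yields $\|\hat r-\hat A\varphi'\|_w\le2\|\hat r-\hat A\hat\varphi\|_w$. On $\mathcal E$ we have $\hat G\ge G/2$, and therefore

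$$
\|J\hat G^{-1}\hat A^*\|^2\le2\mu,\qquad \|\hat r-\hat A\hat\varphi\|_w\le\|\hat r-\hat A\bar\varphi\|_w+\sqrt2\,\|S\xi\|_H.
$$

Moreover, $E\|\hat r-\hat A\bar\varphi\|_w^2\le q+C\tau$. It follows that

$$
E[\|\varphi'-\hat\varphi\|^21_{\mathcal E}]\lesssim\eta'^2(\mu q+\mu\tau+\delta).
$$

The complement of $\mathcal E$ contributes an arbitrarily small power of $T$, as in A.3.1, because $\|\varphi'\|_H+\|\hat\varphi\|_H\lesssim\|\hat r\|_w/\sqrt\lambda\le T^C\bar Y$.

Since $1+\pi\ge0$, the second identity in (22) gives $\|\tilde\varphi-\varphi'\|_H\le T^C\bar Y\int|\pi-\pi'|$. For all $k$ and $k'$,

$$
E\Big(\int|\pi-\pi'|\Big)^k\le\sup_z\frac{E|\pi(z)|^{k+k'}}{\eta'^{k'}}\lesssim T^{-\epsilon k'/2}.
$$

By Hölder's inequality, $E\|\tilde\varphi-\varphi'\|^2$ decays faster than any power of $T$. Finally, $\mu q+\mu\tau+\delta\lesssim1$. ∎

### A.3.3 MISE (proof of Proposition 3)

Put $W=\sum_i\|(G^{-1}J^*e_i)^\flat\|^2$. This is a squared Hilbert–Schmidt norm, so it does not depend on the orthonormal basis.

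**Lemma A.4:** *Under Assumptions 1–3, $\langle\varphi,\Sigma\varphi\rangle_H\gtrsim\tau\|\varphi^\flat\|^2$ and $V_2\gtrsim NW/n^2$.*

*Proof.* Let $\iota_s=K_{h_1}(X_{1s}-x_1)^2\,1\{Z_{1s}\in[h,1-h]^{d_Z}\}$. The density $f_{X_2|Z}$ is bounded, so the lower bound in Assumption 3 persists on the smaller cube. Thus

$$
E[\iota_s\varphi^\flat(X_{2s})^2]\gtrsim\upsilon\|\varphi^\flat\|^2.\tag{23}
$$

Since $\|\kappa_s\|_w^2\gtrsim N\iota_s$ and $N\to\infty$, the first claim follows from (16) and Lemma A.1 (iii).

The function $u\mapsto\int K(x)K(x+u)dx$ is continuous and positive at zero, and $w$ is uniformly continuous. Hence

$$
\int_{\mathcal Z} K_h(Z_{1s}-z)K_h(Z_{1t}-z)w(z)dz\gtrsim N
$$

when $Z_{1s}\in[h,1-h]^{d_Z}$ and $|Z_{1t}-Z_{1s}|\le ch$. It follows that $E[\langle\kappa_s,\kappa_t\rangle_w^2|O_s]\gtrsim N\upsilon\,\iota_s$ for $s\neq t$.

Let $v=G^{-1}J^*e_i$. The $i$th $L^2$ coefficient of $G^{-1}\Gamma_{st}^c$ is $\langle v,\Gamma_{st}^c\rangle_H$. Given $(O_s,X_{2t},Z_t)$, it is an affine function of $Y_t$ with slope

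$$
\langle\kappa_s,\kappa_t\rangle_wv^\flat(X_{2s})-\langle\bar Av,\kappa_t\rangle_w.
$$

The second term is the mean of the first given $Z_t$, and both vanish unless $I_t=1$. By the variance bound in Assumption 3, (23) and Lemma A.1,

$$
\begin{aligned}
E\langle v,\Gamma_{st}^c\rangle_H^2&\gtrsim E\big[\langle\kappa_s,\kappa_t\rangle_w^2v^\flat(X_{2s})^2\big]-E\langle\bar Av,\kappa_t\rangle_w^2\\
&\ge(cN\upsilon^2-C\upsilon)\|v^\flat\|^2.
\end{aligned}
$$

Sum over $i$ and use (7). ∎

**Lemma A.5:** *Under Assumptions 1–3, if $\mathcal Dh_2^d\to0$, then $p\lesssim\mu\mathcal D$, $W\gtrsim\mu^2$ and $\mu\tau\lesssim1$.*

*Proof.* Let $k\ge0$ be the number of indices $j$ with $\lambda\mu\chi_j\le1/2$. On the span of the corresponding $e_j$,

$$
2\lambda\|\varphi\|_H^2\le\|\varphi\|^2/\mu\le\langle\varphi,G\varphi\rangle_H.
$$

By the min-max principle, $1-\lambda G^{-1}$ has at least $k$ eigenvalues not smaller than $1/2$. So $\mathcal D\ge1+k/2$. Since $\chi_j\asymp j^{2l/d}$,

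$$
(\mu\lambda)^{-\theta}\lesssim k+1\lesssim\mathcal D,\qquad\theta=d/(2l).\tag{24}
$$

By (F3), $p\lesssim\mu^{1-\theta}\lambda^{-\theta}\lesssim\mu\mathcal D$.

Let $e$ be a unit eigenvector of $JG^{-1}J^*$ for its largest eigenvalue $\mu$, and let $v=G^{-1}J^*e$. Then $\|v\|=\mu$ and $\lambda\|v\|_H^2\le\langle v,Gv\rangle_H=\mu$. By Lemma A.2 and (24),

$$
\|v^\flat-v\|^2\lesssim\mu^2h_2(\mu\lambda)^{-1/(2l)}\lesssim\mu^2h_2\mathcal D^{1/d}=o(\mu^2).
$$

Thus $W\ge\|v^\flat\|^2\gtrsim\mu^2$. Finally, Lemma A.4 gives $\mu\ge\langle v,\Sigma v\rangle_H\gtrsim\tau\mu^2$. ∎

*Part (i).* By Lemma A.5 and $\mu\lambda\le1$, we have $\mu(\tau+\|\zeta\|_w^2)\lesssim1$ and $\delta\asymp\mu\mathcal D/n\lesssim\mathcal D/N$. So Proposition 1 applies as soon as $\mathcal D\log^2T=o(N)$. With Lemma A.4, it gives

$$
\Big|\sqrt{\mathrm{MISE}/M}-1\Big|\lesssim\frac{\delta\log T}{\sqrt{V_2}}\lesssim\frac{\mu\mathcal D\log T}{\sqrt{NW}}.\tag{25}
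$$

Since $W\gtrsim\mu^2$, Equation (9) follows.

*Part (ii).* We have

$$
\mathcal D-1\le\operatorname{tr}\big(\bar A^*\bar A(\lambda+\bar A^*\bar A)^{-1}\big)+\operatorname{tr}\big(\Sigma(\lambda+\Sigma)^{-1}\big).
$$

The operator $\bar A$ is the product of $J$ and an operator on $L^2(\mathcal X)$ with bounded Hilbert–Schmidt norm. These factors have singular values $O(j^{-l/d})$ and $O(j^{-1/2})$. Hence the eigenvalues of $\bar A^*\bar A$ are $O(j^{-1-2l/d})$. Those of $\Sigma\le C\tau J^*J$ are $O(\tau j^{-2l/d})$. Bound $x/(\lambda+x)$ by $\min(1,x/\lambda)$ and sum, using $2l>d$. This gives (10).

*Part (iii).* For every $j$, we have $\lambda\chi_j+\chi_j^{-a/l}\ge\lambda^{a/(a+l)}$. Hence, uniformly in $\varphi$,

$$
\|(\bar A-A)\varphi\|_w^2=o(1)\big(\lambda\|\varphi\|_H^2+\|A\varphi\|_w^2\big).
$$

With Lemmas A.1 and A.4, this shows that

$$
\langle\varphi,G\varphi\rangle_H\asymp\sum_jg_j'\varphi_j^2,\qquad g_j'=\lambda\chi_j+\chi_j^{-a/l}+\tau.
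$$

Inversion reverses the order of positive operators. So $JG^{-1}J^*$ lies between two constant multiples of $\operatorname{diag}(1/g_j')$.

Define $j_*$ by $\lambda j_*^{2l/d}=\lambda^{a/(a+l)}+\tau$. Then $j_*\to\infty$ and

$$
\begin{gathered}
g_j'\gtrsim\lambda\max(j,j_*)^{2l/d}\quad\text{for all }j,\\
\chi_j^{-a/l}+\tau\lesssim\lambda j_*^{2l/d}\quad\text{for }j\ge j_*.
\end{gathered}\tag{26}
$$

Therefore $\mu\asymp1/(\lambda j_*^{2l/d})$ and $W\asymp\sum_j(g_j')^{-2}\asymp\mu^2j_*$. Also,

$$
\mathcal D-1=\operatorname{tr}\big((G-\lambda)G^{-1}\big)\lesssim\sum_j\frac{\chi_j^{-a/l}+\lambda j_*^{2l/d}}{g_j'}\lesssim j_*.
$$

So $W\gtrsim\mu^2\mathcal D$, and (25) gives the result. ∎

### A.3.4 Reduction to the GS formula (proof of Proposition 4)

*Part (i).* By (13), Proposition 1 applies and its remainder is $o(\sqrt{M^\circ})$. It remains to show that $M=M^\circ(1+o(1))$.

Put $\Lambda=\bar A-A$, so that $\|\Lambda\varphi\|_w\le\beta\|\varphi\|$ and

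$$
G-G_0=\bar A^*\Lambda+\Lambda^*A+\Sigma.\tag{27}
$$

It follows that $\|S(G-G_0)S\|\lesssim\sqrt\mu\beta+\mu\beta^2+\mu\tau\to0$. Thus $\|JG_0^{-1}J^*\|\asymp\mu$.

*Bias.* We have $\varphi^\circ-\varphi_0=-\lambda G_0^{-1}\varphi_0+G_0^{-1}A^*\zeta$. The first term tends to zero by injectivity of $A$. The second has $L^2$ norm $O(\sqrt\mu\beta)$. So $b\to0$. The same decomposition gives $q_0\lesssim\beta^2+\lambda$, and hence $R\to0$.

Put $\rho^\circ=\zeta+A(\varphi_0-\varphi^\circ)$. Then $\lambda\varphi^\circ=A^*\rho^\circ$ and $\|\rho^\circ\|_w^2\lesssim q_0$. The definition of $\bar\varphi$ gives

$$
G(\bar\varphi-\varphi^\circ)=\Lambda^*\rho^\circ+\bar A^*\Lambda(\varphi_0-\varphi^\circ)+\vartheta,\qquad \vartheta=E\big[(\hat A-\bar A)^*(\hat r-\hat A\varphi^\circ)\big].
$$

The number $\langle\varphi,\vartheta\rangle_H$ is the covariance of two averages in $\mathcal G$, with variances $O(\tau\|\varphi\|^2)$ and $O(\tau)$. So $|\langle\varphi,\vartheta\rangle_H|\lesssim\tau\|\varphi\|$, and

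$$
\|G^{1/2}(\bar\varphi-\varphi^\circ)\|_H^2\lesssim\mu\beta^2q_0+\beta^2b^2+\mu\tau^2.
$$

Multiplying by $\mu$ gives $\|\bar\varphi-\varphi^\circ\|^2\lesssim R+o(b^2)$. Hence

$$
\|\bar\varphi-\varphi_0\|^2=b^2+o(M^\circ),\qquad \|\bar\varphi-\varphi_0\|\to0.
$$

Since $\bar\rho=\rho^\circ+\Lambda(\varphi_0-\varphi^\circ)-\bar A(\bar\varphi-\varphi^\circ)$, we also get $q\lesssim q_0+\tau$.

*Variance.* Both right-hand sides in (21) are now $O(R)$. It suffices to compare $V_0$ with $V^\circ$.

Put $F_0=AG_0^{-1}J^*$, so that $V^\circ\asymp\|F_0\|_{HS}^2/n$. By (27),

$$
\bar AG^{-1}J^*-F_0=(1-\bar AG^{-1}\bar A^*)\Lambda G_0^{-1}J^*-\bar AG^{-1}\Lambda^*F_0-\bar AG^{-1}\Sigma G_0^{-1}J^*.
$$

The three terms have squared Hilbert–Schmidt norms $O(\beta^2\mu^2)$, $O(\mu\beta^2\|F_0\|_{HS}^2)$ and $O(\mathcal D\tau^2\mu^3)$. For the last one, use $\|\Sigma^{1/2}S\|^2\lesssim\tau\mu$ and $\|\Sigma^{1/2}G_0^{-1}J^*\|^2\lesssim\tau\mu^2$. After division by $n$, their sum is $O(R)+o(V^\circ)$. By Lemma A.1 (i), replacing $\bar AG^{-1}J^*$ by $F_0$ therefore changes $\sqrt{V_0}$ by $o(\sqrt{M^\circ})$.

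Since $\|\bar\varphi^\flat-\varphi_0\|\to0$, we have $E[\rho_t^2|Z_t]=\sigma^2(Z_t)+o(1)$ uniformly on $\mathcal U$. With $\psi_i=F_0e_i$, the modified $V_0$ is

$$
\frac1T\sum_iE\big[\rho_t^2\langle\kappa_t,\psi_i\rangle_w^2\big]=(1+o(1))\frac{\omega^2}n\sum_i\int(\sigma^2f_Z)(z,x_1)\,\big(K_h*(w\psi_i)\big)(z)^2\,dz.
$$

If $K_h*(w\psi_i)$ is replaced by $w\psi_i$, this becomes $(1+o(1))V^\circ$. To justify the replacement, extend $w$ to a bounded uniformly continuous function. Then

$$
\|K_h*(w\psi_i)-w\psi_i\|\le o(1)\|\psi_i\|+C\|K_h*\psi_i-\psi_i\|,
$$

uniformly in $i$. By Assumption 4, $A$ is Hilbert–Schmidt from $L^2(\mathcal X)$ to $H^m(\mathcal Z)$, so $\sum_i\|\psi_i\|_{H^m}^2\lesssim\mu^2$. Lemma A.2 and Hölder's inequality give

$$
\frac1n\sum_i\|K_h*\psi_i-\psi_i\|^2\lesssim(V^\circ)^{1-1/(2m)}\Big(\frac{h^{2m}\mu^2}n\Big)^{1/(2m)}=o(M^\circ),
$$

because $h^{2m}\mu^2/n\le\mu q_0\delta\le R$. So $V_1+V_2=V^\circ+o(M^\circ)$, which proves Part (i).

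*Part (ii).* By (14), $\mu(\tau+\beta^2)=o(\lambda)$. The Cauchy–Schwarz inequality gives $p\lesssim\mu h^{-d}$.

Let $\Pi$ project $\mathcal G$ on the piecewise polynomials of degree less than $m$ on a grid of mesh of order $h$. Its rank is $O(N)$. By Assumption 4, $(1-\Pi)\bar A$ has Hilbert–Schmidt norm $O(\beta)$ as an operator on $L^2(\mathcal X)$. Thus $\|\bar AS\|_{HS}^2\lesssim N+\mu\beta^2$. Also $\operatorname{tr}(S\Sigma S)=E\|B\|_{HS}^2\lesssim\tau p$. Therefore

$$
\delta\lesssim\frac1{\lambda nh^{\max(d,d_Z)}}.
$$

Since $h^m\lesssim\lambda\le T^{-c}$, Condition (14) now yields

$$
\delta+\mu\tau+\mu\beta^2=o(\lambda),\qquad \delta\log T+\mu\tau+\mu\beta^2=o(b).
$$

With $q_0\lesssim\beta^2+b^2$ and $\mu\le1/\lambda$, we get $R=o(b^2)$. Hence (13) holds.

For the estimated weight, $\eta^2\lesssim\min(\lambda^2,\lambda b)\log^4T$ and $\mu q+\mu\tau+\delta\lesssim\mu b^2+b$. The bound in Proposition 2 is therefore $O(T^\epsilon\lambda b^2\log^4T)$. This is $o(b^2)$ for small $\epsilon$. ∎

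## Appendix 4: Proof of Proposition 5

*Diagonal form.* Put $\hat K_j=\int K(u)\cos(\pi jhu)du$. Then $\bar Ae_j=\alpha_j\hat K_je_j/2$ and $\zeta=0$. Convolution with the symmetric function $K_h^2$ multiplies the integral over $[0,1]$ of an even 2-periodic function by $\int K_h^2$. So (4) becomes

$$
EQ_T(\varphi)=\Big(1-\frac1T\Big)\sum_j\alpha_j^2\hat K_j^2(\varphi_j-\varphi_{0j})^2+\tau_KE\big(Y-\varphi(X_2)\big)^2.
$$

Since $X_2$ is uniform, $JG^{-1}J^*=\operatorname{diag}(1/\bar g_j)$ and

$$
\bar\varphi_j-\varphi_{0j}=\frac{\tau_Ku_j-\lambda\chi_j\varphi_{0j}}{\bar g_j},\qquad \bar g_j=\lambda\chi_j+\Big(1-\frac1T\Big)\alpha_j^2\hat K_j^2+\tau_K.\tag{28}
$$

For $j\le\epsilon/h$, we have $|\hat K_j-1|\le C\epsilon^2$. For $j>\epsilon/h$, we have $\alpha_j^2/(\lambda\chi_j)\lesssim(h/\epsilon)^{2a+2}/\lambda\to0$. Hence $\bar g_j/g_j\to1$ uniformly in $j$. This gives the bias part of (15).

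*Orders.* Define $j_*$ by $\lambda j_*^2=\lambda^{a/(a+1)}+\tau$. The bounds (26) hold with $g_j$ and $\alpha_j^2$ in place of $g_j'$ and $\chi_j^{-a/l}$. Treating the cases $\tau\le\lambda^{a/(a+1)}$ and $\tau>\lambda^{a/(a+1)}$ separately, we also find $\alpha_j^2+\tau\asymp g_j\asymp\lambda j_*^2$ for $j_*\le j\le2j_*$. It follows that

$$
\begin{gathered}
\mu\asymp\frac1{\lambda j_*^2},\qquad p\le2\sum_j\bar g_j^{-1}\asymp\mu j_*,\qquad \mathcal D\lesssim j_*,\\
\delta\lesssim\frac{\mu j_*}T\asymp V^\star.
\end{gathered}\tag{29}
$$

Since $\mu\tau\lesssim1$, Proposition 1 applies, and $\delta\log T=o(\sqrt{V^\star})$. Moreover $hj_*\to0$. In the first case this is the bandwidth condition, and in the second $hj_*=j_*/(T\tau)\asymp V^\star$.

By (28) and dominated convergence, $\|\bar\varphi-\varphi_0\|\to0$ and

$$
q\lesssim\lambda\|\varphi_0\|_H^2+\tau\sum_ju_j^2\min(1,\tau/\alpha_j^2)=O(\lambda)+o(\tau).
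$$

As $\mu\lambda\asymp j_*^{-2}\to0$, we get $\mu q\to0$. Also $E[\rho_t^2|Z_t]\to\sigma^2$ uniformly.

*The term $V_1$.* By (21), $V_1=V_0+o(V^\star)$. For $Z_{1t}\in[h,1-h]$, we have $\langle\kappa_t,\bar Ae_j\rangle_w=2\alpha_j\hat K_j^2e_j(Z_{1t})$. This scalar product is always $O(|\alpha_j|)$, and it vanishes for $Z_{1t}\notin[-h,1+h]$. Thus

$$
V_0=(1+o(1))\frac{\sigma^2}{T_0}\sum_j\frac{\alpha_j^2(\hat K_j^4+O(h))}{g_j^2}.
$$

For fixed $L$, $\hat K_j\to1$ uniformly over $j\le Lj_*$. The indices $j>Lj_*$ contribute $O(V^\star/L)$. Hence

$$
V_1=\frac{\sigma^2}{T_0}\sum_j\frac{\alpha_j^2}{g_j^2}+o(V^\star).
$$

*The term $V_2$.* Replacing $\Gamma_{st}^c$ by $\Gamma_{st}$ changes $V_2$ by at most $T^{-2}E\|G^{-1}E[\Gamma_{st}|O_t]\|^2\lesssim\delta/T$, by the bounds leading to (20). Put $v_s=G^{-1}k_s=\sum_je_j(X_{2s})e_j/\bar g_j$. Then

$$
V_2=\frac1{T^2}E\Big[\langle\kappa_s,\kappa_t\rangle_w^2\Big(\rho_t^2\|v_s\|^2+\rho_s\rho_t\int v_sv_t\Big)\Big]+o(V^\star).
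$$

The conditional mean $E[\langle\kappa_s,\kappa_t\rangle_w^2|Z_s]$ equals $8h^{-1}\int(K*K)^2$ on $[h,1-h]$. It is always $O(1/h)$, and it vanishes outside $[-h,1+h]$. With $W=\sum_j\bar g_j^{-2}$, we have $\|v_s\|^2\le2W$ and $E[\|v_s\|^21\{Z_{1s}\in[0,1]\}]=W/2$. The first summand therefore contributes

$$
(1+o(1))\frac{4\sigma^2W\int(K*K)^2}{T^2h}=(1+o(1))\frac{\sigma^2c_K\tau_K}{T_0}\sum_jg_j^{-2}.
$$

The function $x\mapsto E[\rho_s|X_{2s}=x,Z_s]f_{X_2|Z}(x|Z_s)$ has bounded $L^2$ norm. By Bessel's inequality, $\|E[\rho_sv_s|Z_s]\|^2\lesssim\mu^2$. The second summand thus contributes $O(\mu^2/(T^2h))=O(V^\star/j_*)$.

So $V_1+V_2=V^\star(1+o(1))$, and (15) follows. ∎

*Verification of consequences (i)–(iii) in Section 5.* With $\tau_K=0$, the calculation behind (29) gives $V^\circ\asymp T^{-1}\lambda^{-(2a+1)/(2a+2)}$.

For (i), this diverges polynomially because $a>1/2$. On the other hand, $\tau=T^{-1/4}$, $j_*\asymp T^{5/8}$ and $V^\star\asymp T^{-1/8}$. Proposition 5 applies, and we showed above that the bias tends to zero.

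For (ii) and (iii), the bounds (26) and $r_1<2$ give

$$
\sum_j(\lambda\chi_j\varphi_{0j}/g_j)^2\asymp j_*^{-2r_1}.
$$

This also holds with $\tau=0$, and it yields the stated minimum of $M^\circ$.

In (ii) we have $j_*\asymp j_0$ and $V^\star\asymp j_0^{-2r_1}$. Since $r_2<2a$,

$$
\sum_j(\tau_Ku_j/g_j)^2\asymp\tau^2j_0^{4a-2r_2}.
$$

Its ratio to $j_0^{-2r_1}$ is of order $(\tau j_0^{2a+r_1-r_2})^2$. If this ratio diverges, the sum dominates (15). If it vanishes, then $\tau j_0^{2a}\to0$, so every occurrence of $\tau_K$ in (15) is negligible.

In (iii), put $j_1=T^{1/(1+2r_1+2ar_1/r_2)}$ and $h=j_1^{-1-2r_1}$. Then $\tau=j_1^{-2ar_1/r_2}\ge j_1^{-2a}$. Take $\lambda=\tau/j_1^2$. We get $j_*\asymp j_1$, $h^{2a+2}=o(\lambda)$ and $V^\star\asymp hj_1=j_1^{-2r_1}$. Moreover,

$$
\sum_j(\tau_Ku_j/g_j)^2\lesssim\sum_ju_j^2\min(1,\tau j^{2a})^2\lesssim\tau^{r_2/a}=j_1^{-2r_1}.
$$

So $\mathrm{MISE}\lesssim j_1^{-2r_1}$. Finally, $f_Z$ is constant near $\mathcal Z$, so its kernel estimator is unbiased there. The plug-in weight then satisfies the condition of Proposition 2 with $\eta=\sqrt\tau\log^2T$. If $r_2<a$, we have $T^\epsilon\eta^2=o(j_1^{-2r_1})$ for small $\epsilon$. ∎
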